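# Fictitious Play with Unequal Learning Rates in Zero-Sum Stochastic Games: Convergence and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale fictitious play converges in every discounted zero-sum stochastic game when both players use the same step sizes. With player-dependent step sizes, convergence is known only for small discount factors, and it has been open whether any restriction is needed. We show that one is needed, and we find it exactly when the players differ in how fast they learn values. If their value step sizes have ratio $d\in(0,1)$ and their belief step sizes agree asymptotically, the critical discount factor is

$$\gamma^*(d)=\frac{1}{1+(1-d)\,d^{\,d/(1-d)}}.$$

Below it, learning converges in every game. Above it, learning cycles forever with high probability in a game with two states, three actions per player and a unique stationary equilibrium. The previous sufficient condition was $\gamma<d$, whereas $\gamma^*(d)$ always exceeds $1/2$. For unequal belief step sizes, we also improve the dependence of the sufficient condition on their ratio from linear to square root.

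## 1 Introduction

A central question in multi-agent reinforcement learning is whether agents that adapt independently reach an equilibrium. The basic test case is the two-player zero-sum stochastic game (Shapley 1953). The basic learning rule is *fictitious play* (Brown 1951), in which each player best responds to an average of the opponent's past actions. Robinson (1951) proved its convergence in zero-sum matrix games.

Sayin, Parise and Ozdaglar (2022) extended fictitious play to stochastic games. Each player $i$ runs two recursions. A fast one, with step sizes $\alpha^i_n$, updates a belief about the opponent. A slow one, with step sizes $\beta^i_n$, updates an action-value function $Q^i$. They proved convergence for every discount factor $\gamma<1$ when $\alpha^1_n=\alpha^2_n$ and $\beta^1_n=\beta^2_n$.

Opponents have no reason to agree on step sizes, but the analysis depends on their doing so. With common step sizes, $Q^1+Q^2$ obeys a recursion of its own, which drives it to zero. Otherwise the games that the players believe they are playing need not become zero-sum. Sayin and Cetiner (2022) studied this case. Let $d_\alpha,d_\beta\in(0,1]$ be the limiting ratios of the smaller to the larger step size on the two timescales. They proved convergence when

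$$\gamma<d_\alpha d_\beta. \tag{1}$$

Later results for wider families of heterogeneous dynamics also require a small discount factor (Arslantas et al. 2023). Condition (1) becomes empty as the players' rates move apart. To our knowledge, no example of non-convergence was known, so the restriction could have been an artifact of the proofs.

### 1.1 Our Contribution

- We prove convergence under a condition weaker than (1). For $d_\alpha=1$ it reads $\gamma<\gamma^*(d_\beta)$. For general $d_\alpha$, the condition $\gamma<1/(3+\sqrt{2/d_\alpha})$ also suffices, even if the players learn values on different timescales (Theorem 4).
- For every $d_\beta\in(0,1)$ and every $\gamma>\gamma^*(d_\beta)$, we construct a game in which learning fails to converge. The construction uses polynomial step sizes and works for every tie-breaking rule (Theorem 5).
- The two results identify the exact threshold when $d_\alpha=1$. At $\gamma=0.99$, for example, a 3% mismatch in the value step sizes can prevent convergence.

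## 2 Preliminaries

A zero-sum stochastic game has a finite state set $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, rewards $r^1=r=-r^2$, a transition kernel $p$ and a discount factor $\gamma\in(0,1)$. We write $a=(a^1,a^2)$ for a joint action. A mixed action in an argument denotes an expectation.

Let $\mathrm{val}^i$ denote player $i$'s minimax value of a payoff matrix. Shapley (1953) showed that the equations

$$Q^i_*(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)V^i_*(s'),\qquad V^i_*(s)=\mathrm{val}^i\,Q^i_*(s,\cdot)$$

have a unique solution. It satisfies $Q^1_*+Q^2_*=0$ and $V^1_*+V^2_*=0$. A pair of stationary strategies is an equilibrium from every initial state exactly when it is a saddle point of $Q^1_*(s,\cdot)$ at every $s$.

## 3 Fictitious Play with Player-Dependent Step Sizes

At time $k$, player 1 holds $Q^1_k$ and beliefs $y_k(s)\in\Delta(\mathcal A^2)$. Player 2 holds $Q^2_k$ and beliefs $x_k(s)\in\Delta(\mathcal A^1)$. Their value estimates are

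$$v^1_k(s)=\max_b Q^1_k(s,b,y_k(s)),\qquad v^2_k(s)=\max_b Q^2_k(s,x_k(s),b).$$

Suppose the current state $s$ has been visited $n$ times before. Each player chooses an action $a^i_k$ attaining their maximum. Identifying actions with unit vectors, they update

$$y_{k+1}(s)=y_k(s)+\alpha^1_n\big(a^2_k-y_k(s)\big),\qquad x_{k+1}(s)=x_k(s)+\alpha^2_n\big(a^1_k-x_k(s)\big), \tag{2}$$

and, for every joint action $a$,

$$Q^i_{k+1}(s,a)=Q^i_k(s,a)+\beta^i_n\Big(r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v^i_k(s')-Q^i_k(s,a)\Big). \tag{3}$$

Nothing changes at other states. The next state is drawn from $p(\cdot|s,a_k)$.

Define the errors $D^i_k=Q^i_k-Q^i_*$ and $e^i_k=v^i_k-V^i_*$. If the visits to $s$ before time $k$ occur at $k_0<\dots<k_{n-1}$, then (3) gives

$$D^i_k(s,a)=\omega^i_{n,-1}D^i_0(s,a)+\gamma\sum_{j=0}^{n-1}\omega^i_{n,j}\sum_{s'}p(s'|s,a)\,e^i_{k_j}(s'). \tag{4}$$

Here $\omega^i_{n,j}=\beta^i_j\prod_{l=j+1}^{n-1}(1-\beta^i_l)$, with $\beta^i_{-1}=1$. These weights sum to one over $-1\le j<n$.

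The two players thus average the past with different weights. If one player overestimates a state early and the other overestimates it late, their averages can add up to more than their combined error ever did. This amplification is measured by

$$\Gamma(\kappa,\lambda)=\int_0^\infty\max\{e^{-t},\,\kappa\lambda e^{-\lambda t}\}\,dt .$$

For $\kappa=1$ and $\lambda>1$, the two exponentials cross at $t_*=\log\lambda/(\lambda-1)$. Therefore

$$\Gamma(1,\lambda)=\Gamma(1,1/\lambda)=1+e^{-t_*}-e^{-\lambda t_*}=1/\gamma^*(1/\lambda). \tag{5}$$

## 4 Convergence Analysis

We first give the sufficient condition for convergence and then the matching counterexample.

### 4.1 Convergence Below the Threshold

We make the following assumptions.

**A1.** Every state is visited infinitely often.

**A2.** For $i=1,2$, the step sizes lie in $(0,1]$ and satisfy $\alpha^i_n\to0$, $\sum_n\beta^i_n=\infty$ and $\beta^i_n/\alpha^i_n\to0$. Moreover, $\alpha^2_n/\alpha^1_n\to\kappa\in[1,\infty)$.

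The requirement $\kappa\ge1$ only fixes the players' names. If $\beta^2_n/\beta^1_n\to\lambda\in(0,\infty)$, put $\Gamma=\Gamma(\kappa,\lambda)$. In every other case, put $\Gamma=1+\kappa$. All arguments in this subsection hold on each path satisfying A1.

The first lemma says that neither player is pessimistic in the limit. A one-sided argument of this kind is also used by Sayin and Cetiner (2022).

**Lemma 1.** *The iterates are bounded. For all $i,s,a$, we have $\liminf_k D^i_k(s,a)\ge0$ and $\liminf_k e^i_k(s)\ge0$.*

*Proof.* By induction, $\|Q^i_k\|_\infty\le\max\{\|Q^i_0\|_\infty,\|r\|_\infty/(1-\gamma)\}$. A best response earns at least the minimax value, so

$$e^i_k(s)\ge \mathrm{val}^i Q^i_k(s,\cdot)-\mathrm{val}^i Q^i_*(s,\cdot)\ge\min_a D^i_k(s,a).$$

Let $m=\liminf_k\min_{s,a}D^i_k(s,a)$. Each fixed weight in (4) tends to zero, because $\sum_n\beta^i_n=\infty$. Hence $m\ge\gamma m$, and so $m\ge0$. ∎

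It remains to control

$$G=\limsup_k\max_{s,a}\,(D^1_k+D^2_k)(s,a)=\limsup_k\max_{s,a}\,(Q^1_k+Q^2_k)(s,a)\ \ge 0 .$$

The value estimates behave as an additional pair of iterates on the fast timescale. We bound them in terms of the slow quantity $G$.

**Lemma 2.** *For every state $s$,*

$$\limsup_k\big(e^1_k(s)+e^2_k(s)/\kappa\big)\le G,\qquad \limsup_k e^2_k(s)\le(2+\sqrt{2\kappa})\,G .$$

*Proof.* Index the iterates at $s$ by visits, and place visit $n$ at time $\sum_{j<n}\alpha^1_j$. These times diverge by A2. Interpolate the beliefs linearly and the actions as step functions. Take any sequence of visits tending to infinity, and shift time so that each in turn is at the origin.

The belief paths are uniformly Lipschitz. Along a subsequence they converge locally uniformly on $\mathbb R$ to paths $x,y$, and the action paths converge weak-$*$ to mixed actions $\sigma^1,\sigma^2$. Since $\beta^i_n/\alpha^1_n\to0$, we may also assume that $Q^i(s,\cdot)-V^i_*(s)$ converges, uniformly on bounded windows, to a constant matrix $P^i$. By (2), almost everywhere

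$$\dot y=\sigma^2-y,\qquad \dot x=\kappa(\sigma^1-x).$$

An action that is not a best response at time $t$ in the limit is eventually unused in a neighbourhood of $t$. Hence $\sigma^1(t)$ and $\sigma^2(t)$ are supported on best responses for almost every $t$.

The limiting errors are $e^1=\max_bP^1(b,y)$ and $e^2=\max_bP^2(x,b)$. By Lemma 1 they are nonnegative, and $\Sigma=P^1+P^2$ has entries in $[0,G]$. It suffices to prove the two bounds for these limits.

If $b$ is a best response at time $t$, then $e^1-P^1(b,y)$ has a minimum at $t$. So $\dot e^1=P^1(b,\dot y)$ whenever the derivatives exist. Averaging over $\sigma^1$, and arguing likewise for player 2, gives

$$\dot e^1=P^1(\sigma^1,\sigma^2)-e^1,\qquad \dot e^2=\kappa\big(P^2(\sigma^1,\sigma^2)-e^2\big). \tag{6}$$

Thus $m=e^1+e^2/\kappa$ satisfies

$$\dot m=\Sigma(\sigma^1,\sigma^2)-e^1-e^2\le G-m .$$

Since $m$ is bounded on all of $\mathbb R$, it follows that $0\le m\le G$. This is the first bound.

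For the second, let $h=P^1(x,y)$ and $\rho=e^1-h\ge0$. Since $P^2(x,\sigma^2)=e^2$,

$$\dot h=\kappa\rho+\Sigma(x,\sigma^2)-e^2-h .$$

The function $\psi=m-h=\rho+e^2/\kappa$ therefore satisfies

$$\dot\psi=\Sigma(\sigma^1,\sigma^2)-\Sigma(x,\sigma^2)-(1+\kappa)\rho\le G-\kappa\rho .$$

Consequently $\dot\psi\le G$ and $\dot\psi+\dot m\le2G-\kappa\psi$. Let $\Psi=\sup_t\psi(t)$. The first inequality gives $\psi(t-t')\ge\psi(t)-Gt'$ for $t'\ge0$. Integrating the second over $[t-T,t]$ then gives

$$\kappa\big(T\psi(t)-GT^2/2\big)-2GT\le\Psi+G-\psi(t).$$

Let $\psi(t)$ approach $\Psi$ and take $T=\sqrt{2/\kappa}$. We obtain $\kappa\Psi\le(2+\sqrt{2\kappa})G$. Finally, $e^2\le\kappa\psi$. ∎

**Lemma 3.** $\limsup_n\sum_{j=0}^{n-1}\max\{\omega^1_{n,j},\kappa\omega^2_{n,j}\}\le\Gamma$.

*Proof.* The bound $1+\kappa$ is immediate. Suppose $\beta^2_n/\beta^1_n\to\lambda\in(0,\infty)$, and put $t_{n,j}=\sum_{l=j}^{n-1}\beta^1_l$. Fix $T$. Uniformly over the indices with $t_{n,j}\le T$,

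$$\omega^1_{n,j}=\beta^1_je^{-t_{n,j}}(1+o(1)),\qquad \omega^2_{n,j}=\lambda\beta^1_je^{-\lambda t_{n,j}}(1+o(1)).$$

Their contribution is asymptotically a Riemann sum for the integral defining $\Gamma$, restricted to $[0,T]$. The other indices contribute at most $e^{-T}+\kappa e^{-\lambda T}+o(1)$. Let $T\to\infty$. ∎

**Theorem 4.** *Assume A1 and A2, and suppose that*

$$\gamma\,\min\{\Gamma,\ 3+\sqrt{2\kappa}\}<1 .$$

*Then, from every initial condition and with any tie-breaking, $Q^i_k\to Q^i_*$ and $v^i_k\to V^i_*$. The beliefs $(x_k,y_k)$ converge to the set of stationary equilibria.*

*Proof.* Fix $\eta>0$. By Lemmas 1 and 2, for large $k$ and at every state,

$$e^i_k+\eta\ge0,\qquad (e^1_k+\eta)+(e^2_k+\eta)/\kappa\le G+3\eta .$$

For any weights $\omega^1,\omega^2\ge0$, it follows that

$$\omega^1e^1_k+\omega^2e^2_k\le\max\{\omega^1,\kappa\omega^2\}(G+3\eta).$$

Add the two equations (4), apply Lemma 3, and let $\eta\to0$. This gives $G\le\gamma\Gamma G$.

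Lemmas 1 and 2 also give $\limsup_k e^1_k(s)\le G$. Bounding the two equations (4) separately yields $G\le\gamma(3+\sqrt{2\kappa})G$.

The hypothesis now forces $G=0$. Lemma 1 gives $D^i_k\to0$, and Lemmas 1 and 2 give $e^i_k\to0$. Every limit point $y$ of $y_k(s)$ satisfies $\max_bQ^1_*(s,b,y)=V^1_*(s)$, so it is a minimax strategy. The same argument applies to $x_k(s)$. ∎

**Remark 1.** In the notation of (1), $d_\alpha=1/\kappa$ and $d_\beta=\min\{\lambda,1/\lambda\}$. By (5),

$$\Gamma(\kappa,\lambda)\le\kappa\,\Gamma(1,\lambda)\le\kappa(2-d_\beta)\le1/(d_\alpha d_\beta).$$

So Theorem 4 contains (1), and it is strictly stronger whenever $d_\beta<1$. It also covers the three-timescale regime $\beta^1_n\ll\beta^2_n\ll\alpha^i_n$. In particular, if $\kappa=1$ and $\gamma<1/2$, no relation between the two value step sizes is needed.

### 4.2 Cycles Above the Threshold

Fix $0<\mu<\nu<1$, $\kappa>0$ and $\lambda>1$. Consider the step sizes

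$$\alpha^1_n=(N+n)^{-\mu},\quad \alpha^2_n=\kappa\alpha^1_n,\qquad \beta^1_n=(N+n)^{-\nu},\quad \beta^2_n=\lambda\beta^1_n. \tag{7}$$

They are square summable if $\mu>1/2$. The case in which player 1 learns values faster follows by exchanging the players.

**Theorem 5.** *Let $\gamma^*(1/\lambda)<\gamma<1$. There are a zero-sum stochastic game and an initial condition with the following properties.*

1. *The game has two states, three actions per player and rewards in $[-1,1]$. Every joint action changes the state with positive probability, so A1 holds almost surely. The unique stationary equilibrium plays $(0,0)$ in both states.*
2. *Under (7) and any tie-breaking rule, the following holds with probability tending to one as $N\to\infty$. For all $k$,*
$$\max_{s,a}\,(Q^1_k+Q^2_k)(s,a)\ge\tfrac12 .$$
*Moreover, for each state and each $j\in\{0,1,2\}$, both beliefs at that state put mass at least $0.99$ on $j$ infinitely often.*

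In the construction, the two states take turns as *speaker* and *listener*. The speaker is seldom visited, so its errors hardly decay. It displays a large value first for player 1 and then for player 2. The listener is visited often. Its slow estimate $Q^1$ still remembers the first display when its fast estimate $Q^2$ has absorbed much of the second. This restores the error lost to discounting, and the roles are exchanged.

**The game.** By (5), we can choose $\varepsilon\in(0,1/2)$ so small that

$$\gamma\big(1+(1-2\varepsilon)(e^{-t_*}-e^{-\lambda t_*})\big)>1,\qquad \varepsilon<(1-2\varepsilon)e^{-\lambda t_*}.$$

By continuity, there is $t_0\in(0,t_*)$ for which

$$\xi=\gamma\big(\varepsilon+(1-2\varepsilon)e^{-t_0}\big),\qquad \varphi=\gamma\big(1-\varepsilon-(1-2\varepsilon)e^{-\lambda t_0}\big)$$

satisfy

$$\xi+\varphi=1,\qquad \gamma\varepsilon<\varphi<\gamma(1-2\varepsilon). \tag{8}$$

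Let $\delta,\ell>0$ be small. Both states have the same reward matrix $r$ and the same probability $w$ of moving to the other state:

$$r=\begin{pmatrix}0&\varphi/4&\varepsilon/2\\ -\varepsilon/2&\varphi-\varepsilon&\delta-\varepsilon\\ 2\delta-1+\varepsilon&1/2&\varphi-1+\varepsilon\end{pmatrix},\qquad w=\begin{pmatrix}\ell&1/4&\ell\\ \ell&1&\ell\\ \ell&\ell&1\end{pmatrix}.$$

Player 1 chooses the row. Actions are numbered $0,1,2$, modulo 3. The entry $(0,0)$ is a strict saddle point of $r$ with value zero. Hence $V^i_*=0$ and $Q^1_*=r$, which proves part 1.

**Conventions.** Constants in $O(\cdot)$ depend only on $\gamma$ and $\lambda$. We choose further parameters in this order: $R$ large, $\delta$ small, $\ell$ small, $\eta$ small and $N$ large. Each may depend on those before it. Put $L=(4R)^\nu$. The *local time* of a state is the sum of the steps $\beta^1_n$ used there. Speeds are measured in local time.

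**Reduced iterates.** We initialize each state $s$ in the form

$$Q^1(s,\cdot)=Z^1+r+wX,\qquad Q^2(s,\cdot)=Z^2-r+wY,$$

with four scalars $Z^1,Z^2,X,Y\in[0,1]$. Update (3) preserves this form. If $\bar s$ denotes the other state, a visit to $s$ performs

$$\begin{aligned}Z^i&\leftarrow Z^i+\beta^i_n\big(\gamma v^i(s)-Z^i\big),\\ X&\leftarrow X+\beta^1_n\big(\gamma[v^1(\bar s)-v^1(s)]-X\big),\\ Y&\leftarrow Y+\beta^2_n\big(\gamma[v^2(\bar s)-v^2(s)]-Y\big).\end{aligned} \tag{9}$$

By the bound in the proof of Lemma 1, these variables are $O(1)$. They move at speed at most a constant $M=M(\gamma,\lambda)$.

Best responses depend only on $f=r+wX$ and $g=-r+wY$. At $(X,Y)=(\xi,\varphi)$ and $\delta=\ell=0$,

$$f=\begin{pmatrix}0&1/4&\varepsilon/2\\ -\varepsilon/2&1-\varepsilon&-\varepsilon\\ \varepsilon-1&1/2&\varepsilon\end{pmatrix},\qquad g=\begin{pmatrix}0&0&-\varepsilon/2\\ \varepsilon/2&\varepsilon&\varepsilon\\ 1-\varepsilon&-1/2&1-\varepsilon\end{pmatrix}.$$

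Hence there is a fixed neighbourhood $\mathcal N$ of $(\xi,\varphi)$ on which, for small $\delta,\ell$ and every $j$,

$$f(j-1,j)<f(j+1,j)<f(j,j),\qquad g(j,j-1)<\min\{g(j,j),\,g(j,j+1)\}, \tag{10}$$

with a constant margin. The remaining comparisons $\Delta_j=g(j,j+1)-g(j,j)$ are

$$\Delta_0=(\tfrac14-\ell)Y-\tfrac\varphi4,\qquad \Delta_1=\varphi-\delta-(1-\ell)Y,\qquad \Delta_2=\varphi-2\delta-(1-\ell)Y .$$

Call *gate $j$* closed if $\Delta_j\le-\eta$, and open if $\Delta_j\ge\eta$. Up to $O(\ell)$, gate 0 opens when $Y$ rises above $\varphi$. Gates 1 and 2 open when $Y$ falls below $\varphi-\delta$ and $\varphi-2\delta$, respectively.

A state is *locked at $j$* if both beliefs there give mass at least $1-\eta^2$ to $j$. It *waits at $j$* if, in addition, gate $j$ is closed.

**Lemma 6.**

(i) *Suppose a state waits at $j$, and either $j=0$ or $(X,Y)\in\mathcal N$. Then both players choose $j$, the state stays locked at $j$, and*
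$$(v^1,v^2)=\big(Z^1+f(j,j),\ Z^2+g(j,j)\big)+O(\eta^2).$$

(ii) *Suppose a state is locked at $j$. As long as $(X,Y)\in\mathcal N$ and gate $j+1$ is closed, both beliefs keep mass at least $1-\eta^2$ on $\{j,j+1\}$. If gate $j$ is also open throughout a period of local time $\eta$, the state is locked at $j+1$ by the end of that period.*

*Proof.* A payoff advantage of at least $\eta$ survives a change of $O(\eta^2)$ in the beliefs. Part (i) therefore follows from (10) and $\Delta_j\le-\eta$. For $j=0$, the comparisons other than $\Delta_0$ involve only entries with $w=\ell$, so they hold for all $(X,Y)$.

For (ii), (10) shows that row $j+1$ beats row $j-1$ against columns $j$ and $j+1$. Column $j+1$ beats column $j-1$ against row $j$ by (10), and against row $j+1$ because gate $j+1$ is closed. By induction, neither player uses $j-1$.

If gate $j$ is open, column $j+1$ also beats column $j$ against both rows, so player 2 always plays $j+1$. Once the steps $\alpha^1_n$ have summed to $\log\eta^{-2}$, player 1's belief gives mass at least $1-\eta^2$ to $j+1$. From then on player 1 plays $j+1$. The state is locked after the steps $\alpha^2_n$ have summed to a further $\log\eta^{-2}$. Since $\sup_n\beta^1_n/\alpha^i_n\to0$ as $N\to\infty$, all this takes local time less than $\eta$. ∎

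**Randomness.** Let $U_n(s)$ be independent uniform variables on $[0,1]$. At visit number $n$ to $s$, let the state change exactly when $U_n(s)\le w(a)$, where $a$ is the joint action played.

Let $\mathcal E$ be the following event. For all $s$, $n$ and $m\ge(N+n)^{\nu/2}$, the number of indices $j\in[n,n+m)$ with $U_j(s)\le\ell$ lies in $[\ell m/2,\,2\ell m]$. By Hoeffding's inequality,

$$\mathbb P(\mathcal E^c)\le4\sum_{n\ge N}\ \sum_{m\ge n^{\nu/2}}e^{-\ell^2m/2}\longrightarrow0\qquad(N\to\infty).$$

The rest of the argument is deterministic on $\mathcal E$.

**Rounds.** For a constant $K$, call the ordered pair of states $(A,B)$ *ready* if:

- $A$ is locked at 1, with $|X_A-\xi|\le\sqrt\delta$, $\ \varphi-\delta/2\le Y_A\le\varphi+KL\delta$ and $|Z^i_A|\le KL\delta$;
- $B$ is locked at 0, with $Y_B\le\varphi-\delta$ and $|Z^i_B|\le\sqrt\delta$.

Write $N_s$ for $N$ plus the number of visits to $s$ so far.

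**Lemma 7.** *There are constants $K,C_1,c_1>0$, depending only on $\gamma$ and $\lambda$, such that the following holds on $\mathcal E$ for any $R\ge2$ and suitable later parameters. Suppose $(A,B)$ is ready and $N_A/N_B\in[1/(2R),2R]$. Put $\bar N=\max\{N_A,N_B\}$. Then $(B,A)$ is ready at a later time. During the intervening period, called a round:*

(a) *at most $C_1L\delta\bar N^\nu/\ell$ steps are played, and $B$ receives at least $c_1\delta N_A^\nu/\ell$ visits, where the counts are taken at the start of the round;*

(b) *$A$ is locked successively at $1$, $2$ and $0$, and $X_A+Y_A+Z^1_A+Z^2_A\ge1/2$ throughout.*

*Proof.* See Appendix A1. ∎

*Proof of Theorem 5, part 2.* Start $A$ with $(X,Y)=(\xi,\varphi)$ and both beliefs equal to action 1. Start $B$ with $X=Y=0$ and both beliefs equal to action 0. Set all $Z^i=0$. Then $(A,B)$ is ready and $N_A=N_B$.

We claim that the ratio of the counts lies in $[1/R,R]$ after every second round. Suppose this holds now. Let $s$ be the state with the larger count $\bar N$. Since $\nu<1$ and $N$ is large, Lemma 7(a) shows that a round multiplies each count by at most $\sqrt2$. So the lemma applies to the next two rounds.

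State $s$ is the speaker in one of them, so $\bar s$ gains at least $c_1\delta\bar N^\nu/\ell$ visits. State $s$ gains at most $4C_1L\delta\bar N^\nu/\ell$. Because $\nu<1$, we can choose $R\ge2$ so large that

$$4C_1(4R)^\nu/c_1\le R .$$

The gain of $s$ is then at most $R$ times the gain of $\bar s$, so $N_s/N_{\bar s}\le R$ still holds. Also $N_{\bar s}/N_s\le2\le R$. This proves the claim.

Thus the rounds continue forever on $\mathcal E$. At the speaker, $(Q^1+Q^2)(A,(1,1))=X_A+Y_A+Z^1_A+Z^2_A$. Both conclusions now follow from Lemma 7(b). ∎

**Remark 2.** For $\kappa=1$, Theorems 4 and 5 show that $\gamma^*(d_\beta)$ is the exact threshold for convergence in all games. Table 1 compares it with (1).

*Table 1: Discount thresholds for equal belief step sizes.*

| Ratio $\lambda$ of value step sizes | 1.03 | 1.1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Sufficient condition (1) | 0.971 | 0.909 | 0.5 | 0.1 | 0 |
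| Exact threshold | 0.989 | 0.966 | 0.8 | 0.589 | 0.5 |

## 5 Related Work and Conclusion

Best-response learning in zero-sum stochastic games has been studied in continuous time by Leslie, Perkins and Xu (2020), and in discrete time by Sayin, Parise and Ozdaglar (2022), Sayin et al. (2021) and Baudin and Laraki (2022). Leslie and Collins (2003) used player-dependent rates to obtain convergence in normal-form games where common rates fail. Theorem 5 shows the opposite effect in stochastic games.

The closest work is that of Sayin and Cetiner (2022). Lemma 1 and the first bound of Lemma 2 are versions of their one-sided and Lyapunov arguments. The passage to continuous time is standard (Benaïm, Hofbauer and Sorin 2005), and identities such as (6) are classical for fictitious play (Monderer, Samet and Sela 1997; Harris 1998). The new steps in Theorem 4 are the comparison of the two averaging kernels and the second bound of Lemma 2.

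Lemma 6 uses the familiar elimination of dominated actions by adaptive players (Milgrom and Roberts 1991). Its cyclic pattern resembles the example of Shapley (1964), whose payoffs are not zero-sum. Our game is zero-sum, and the departure from zero sum consists entirely of learned errors. Both players accept a bet that each considers favourable, much as in the speculation model of Harrison and Kreps (1978).

We have shown that unequal learning rates can make fictitious play fail in zero-sum stochastic games, and we have found the exact threshold for unequal value step sizes. Three cases remain undecided. The first is the boundary $\gamma=\gamma^*(d)$. The second is the exact threshold for $\kappa\ne1$, where our two bounds do not meet. The third is whether $1/2$ is sharp when the value step sizes lie on different timescales.

# Appendix

## A1 Proof of Lemma 7

We first record estimates that hold throughout a round, and then follow its five phases. Each estimate is used only up to the current time, so the argument is an induction over the steps of play.

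**Clocks.** We follow the process until the round ends or one of the counts doubles. The upper bound in (a) is proved up to that moment. Since $\nu<1$, it rules out doubling when $N$ is large. All steps $\beta^1_n$ used at either state therefore lie in $[(2\bar N)^{-\nu},\,L(2\bar N)^{-\nu}]$.

Consider a period with $m_A,m_B$ visits and local times $t_A,t_B$. Each departure from $B$ is followed by a visit to $A$. If $B$ plays only $(0,0)$, then on $\mathcal E$ and for large $N$,

$$m_A\ge\ell m_B/2-O(\bar N^{\nu/2}),\qquad t_A\ge\ell t_B/(2L)-\eta . \tag{11}$$

If, in addition, $A$ plays only $(1,1)$ or $(2,2)$, it returns the play at once. Then

$$m_A\le2\ell m_B+O(\bar N^{\nu/2}),\qquad t_A\le2\ell Lt_B+\eta . \tag{12}$$

Finally, a state $s$ that plays only $(1,1)$ or $(2,2)$ receives at most one more visit than $\bar s$. In that case

$$t_s\le Lt_{\bar s}+\eta . \tag{13}$$

**The speaker.** Let $z$ be the initial value of $X_A-\xi$. We will check in each phase that

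$$v^2(B)\le\varepsilon+O(\sqrt\delta). \tag{14}$$

Every entry in column 0 of $g$ is at least $-O(\ell)$, so $v^2(A)\ge Z^2_A-O(\ell)$. Suppose that (14) holds, that $|Z^i_A|\le\sqrt\delta$ and that $Y_A\ge\varphi-3\delta$. By (8) and (9), $Y_A$ then decreases at speed at least

$$c_0=\lambda(\varphi-\gamma\varepsilon)/2>0 .$$

Set $K=1+M(3/c_0+2)$. The decrease can last for local time at most $O(L\delta)$ before $Y_A$ reaches $\varphi-3\delta$. During that time,

$$X_A=\xi+z+O(L\delta),\qquad Y_A=\varphi+O(L\delta),\qquad Z^i_A=O(L\delta). \tag{15}$$

For small $\delta$, the condition $|Z^i_A|\le\sqrt\delta$ is therefore preserved, and $(X_A,Y_A)\in\mathcal N$. The round will end before $Y_A$ reaches $\varphi-3\delta$. By Lemma 6(i),

$$\big(v^1(A),v^2(A)\big)=\begin{cases}(1-\varepsilon+z,\ \varepsilon)+O(L\delta)&\text{while $A$ waits at 1,}\\ (\varepsilon+z,\ 1-\varepsilon)+O(L\delta)&\text{while $A$ waits at 2.}\end{cases} \tag{16}$$

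**The listener.** While $B$ waits at 0, Lemma 6(i) gives $v^i(B)=Z^i_B+O(\ell)$. By (9), each visit replaces $|Z^i_B|$ by at most

$$\big(1-(1-\gamma)\beta^i_n\big)|Z^i_B|+O(\ell)\beta^i_n .$$

So the bound $|Z^i_B|\le\sqrt\delta$ is preserved, and (14) holds. The stronger bound $|Z^i_B|\le\delta$ is reached after a local time bounded in terms of $\gamma$ and $\delta$. It is then preserved while $B$ waits.

**Switches.** Suppose a state waits at $j$ until gate $j$ ceases to be closed, with $(X,Y)=(\xi,\varphi)+O(\sqrt\delta)$. Suppose also that $Y$ then moves in the opening direction at a speed bounded below by a constant. The gate opens within local time $O(\eta)$ and stays open. Gate $j+1$ remains closed over this period and a further local time $\eta$, since $\eta\ll\delta$. By Lemma 6(ii), the state waits at $j+1$ after total local time $O(\eta)$. We call this period a *switch*.

**Phase 1: $A$ waits at 1.** This phase ends when gate 1 at $A$ ceases to be closed. By (9) and (16), $Y_B$ moves towards $\gamma\varepsilon+O(\sqrt\delta)<\varphi-\delta$. So $B$ keeps waiting at 0.

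The variable $Y_A$ must fall from at least $\varphi-\delta/2$ to $\varphi-\delta+O(\ell)$. Hence $t_A\ge\delta/(4M)$. By (12), $t_B$ is as large as we wish when $\ell$ is small. Choose $\ell$ so that the first half of this local time brings $|Z^i_B|$ below $\delta$, and the second half reduces the weight of the earlier values of $X_B,Y_B$ below $\delta$. At the end of the phase,

$$X_B=\gamma(1-\varepsilon+z)+O(L\delta),\qquad Y_B=\gamma\varepsilon+O(L\delta),\qquad |Z^i_B|\le\delta . \tag{17}$$

**Phase 2: $A$ switches from 1 to 2.** Since $Y_A$ decreases at speed at least $c_0$, this takes local time $t_A=O(\eta)$. By (11), $t_B=O(L\eta/\ell)\le\delta$. So $B$ keeps waiting at 0, and (17) still holds.

**Phase 3: $A$ waits at 2 and $B$ waits at 0.** This phase ends when gate 0 at $B$ ceases to be closed. Gate 2 at $A$ stays closed for a local time of at least $\delta/(2M)$ at $A$. By (12), a local time of $t_0+1$ at $B$ uses only $O(L\ell)$ of this allowance.

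For local time $t\le t_0+1$ at $B$ within the phase, (9), (16) and (17) give

$$\begin{aligned}X_B&=\gamma(\varepsilon+z)+\gamma(1-2\varepsilon)e^{-t}+O(L\delta),\\ Y_B&=\gamma(1-\varepsilon)-\gamma(1-2\varepsilon)e^{-\lambda t}+O(L\delta).\end{aligned}$$

The discretization error $O(N^{-\nu})$ has been absorbed. The main term of $Y_B$ crosses $\varphi$ at $t_0$ with positive derivative. The phase therefore ends at $t=t_0+O(L\delta)$, with

$$X_B=\xi+\gamma z+O(L\delta),\qquad Y_B=\varphi+O(\ell),\qquad |Z^i_B|\le\delta . \tag{18}$$

**Phase 4: $B$ switches from 0 to 1.** By Lemma 6(ii), the beliefs at $B$ keep mass at least $1-\eta^2$ on $\{0,1\}$. The entries of $g$ in those two rows are at most $\varepsilon+O(\sqrt\delta)$, so (14) holds. By (16),

$$\gamma\big[v^2(A)-v^2(B)\big]\ge\gamma(1-2\varepsilon)-O(\sqrt\delta).$$

By (8), this exceeds $\varphi$ by a constant. So $Y_B$ increases at a speed bounded below, and the switch takes local time $t_B=O(\eta)$. By (13), $t_A=O(L\eta)$, so $A$ keeps waiting at 2.

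**Phase 5: $B$ waits at 1 until $A$ has switched from 2 to 0.** Bound (14) continues to hold. While $A$ waits at 2, $Y_B$ keeps increasing, as in Phase 4. Meanwhile $Y_A$ falls to $\varphi-2\delta+O(\ell)$, and $A$ then switches in local time $O(\eta)$. By (13), $Y_B$ can fall by only $O(L\eta)$ during that switch. Hence $Y_B\ge\varphi-\delta/2$ throughout, and gate 1 at $B$ stays closed.

In this phase $Y_A$ stays between $\varphi-3\delta$ and $\varphi$, so $t_A\le3\delta/c_0$. By (13), Phases 4 and 5 together take local time at most $(3/c_0+2)L\delta$ at $B$. In particular, $(X_B,Y_B)$ stays in $\mathcal N$. The round ends when the switch at $A$ is complete.

**The pair $(B,A)$ is ready.** By (18) and the choice of $K$,

$$|Z^i_B|\le KL\delta,\qquad \varphi-\delta/2\le Y_B\le\varphi+KL\delta .$$

Since $\gamma<1$ and $\delta$ is small, we also have

$$|X_B-\xi|\le\gamma\sqrt\delta+O(L\delta)\le\sqrt\delta .$$

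State $B$ is locked at 1. State $A$ is locked at 0, with $Y_A=\varphi-2\delta+O(\ell)\le\varphi-\delta$ and $|Z^i_A|\le\sqrt\delta$. Thus $(B,A)$ is ready. Part (b) follows from the sequence of phases, (15) and $\xi+\varphi=1$.

**Counting visits.** The local time at $A$ is $O(L\delta)$, so $A$ receives $O(L\delta\bar N^\nu)$ visits. By (11), $B$ receives $O(L\delta\bar N^\nu/\ell)$ visits in Phases 1–3. It receives $O(L\delta\bar N^\nu)$ more in Phases 4 and 5. This is the upper bound in (a).

In Phase 1, $A$ spends local time at least $\delta/(4M)$, in steps of size at most $N_A^{-\nu}$. It therefore receives at least $\delta N_A^\nu/(4M)$ visits. By (12), for large $N$, state $B$ receives at least $\delta N_A^\nu/(16M\ell)$ visits. This is the lower bound in (a). ∎
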